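# Transposable regularized covariance estimation by triangular factorization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Estimating row and column covariances from a single data matrix is a nonconvex problem. Allen and Tibshirani (2010) showed that, with $L_2$ penalties on both inverse covariances, the matrix-variate normal likelihood nevertheless has a unique global maximizer, given in closed form by the singular value decomposition. We give a short proof of this theorem. In the singular vector bases, we write the two inverse covariances as $R^TR$ and $SS^T$, with both $R$ and $S$ upper triangular. Deleting the off-diagonal entries of these factors can only increase the penalized likelihood, and what remains is solved by the quadratic formula. The proof uses no matrix derivatives, geodesics, eigenvalue inequalities or compactness, and it applies to every real data matrix.

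## 1. Introduction

In many data matrices neither the rows nor the columns are independent. In a microarray experiment, for example, genes are correlated through shared pathways and arrays through shared processing. The matrix-variate normal distribution describes such data by a row covariance and a column covariance. To estimate both from one matrix, Allen and Tibshirani (2010) introduced transposable regularized covariance models, which penalize the two inverse covariances. Their main estimation result, Theorem 1 of that paper, gives the unique global maximizer when both penalties are of $L_2$ type.

The difficulty is that the objective is concave in each inverse covariance separately, but in general not jointly. A solution of the gradient equations is therefore not automatically a global maximum. Later work handles this difficulty through geometry. The unpenalized log-likelihood is concave along geodesics of the manifold of positive definite matrices [Wiesel (2012b); Drton, Kuriki and Hoff (2021)], and suitable penalties preserve geodesic concavity [Dümbgen and Tyler (2016); Tang and Allen (2021)].

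We take a more elementary route. Given any pair of covariances that is not diagonal in the singular vector bases, we exhibit a pair that is diagonal and has a strictly larger penalized likelihood. The comparison consists of dropping terms from three sums of squares.

Section 2 recalls the multivariate problem and explains why its solution does not carry over directly. Section 3 states the comparison and the theorem, and relates the argument to other approaches. Section 4 discusses its scope. The complete proofs follow in the Supplementary Material at the end of the paper.

## 2. Regularized covariance estimation with multivariate data

Throughout, $X$ is a real $n\times p$ matrix of rank $r$, with full singular value decomposition (SVD) $X=UDV^T$. Thus $U$ and $V$ are orthogonal, of orders $n$ and $p$, and the only nonzero entries of the $n\times p$ matrix $D$ are $D_{ii}=d_i>0$ for $1\le i\le r$. We put $d_i=0$ for $i>r$. We write $|\cdot|$ for the determinant and $\|\cdot\|_F^2$ for the sum of the squared entries.

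When the rows are independent, the $L_2$-penalized log-likelihood is
$$
\frac n2\log|\Delta^{-1}|-\frac12\operatorname{tr}(X^TX\Delta^{-1})-\rho\|\Delta^{-1}\|_F^2,\qquad \rho>0 .
$$
Its maximizer is $V\operatorname{diag}(\theta)V^T$, with $\theta_j=\bigl(d_j^2+\sqrt{d_j^4+16n\rho}\bigr)/(2n)$ [Witten and Tibshirani (2009)]. To see why $V$ appears, delete the off-diagonal entries of $B=V^T\Delta^{-1}V$. The trace term is unchanged, the penalty does not increase, and by Hadamard's inequality the determinant does not decrease. Tyler and Yi (2020) give a reduction to eigenvalues for general orthogonally invariant penalties.

This step fails once there is also a row covariance $\Sigma$. With $A=U^T\Sigma^{-1}U$, the trace becomes $\sum_{i,j\le r}d_id_jA_{ij}B_{ij}$, whose off-diagonal part can be negative. For example, take $n=p=2$ and $D=dI$, and let $A$ and $B$ have unit diagonals with $A_{12}=-B_{12}=1/2$. Deleting the off-diagonal entries raises the trace from $3d^2/2$ to $2d^2$, which lowers the penalized likelihood when $d$ is large. The remedy is to delete the off-diagonal entries of suitable *factors* of $A$ and $B$.

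## 3. Regularized covariance estimation with transposable data

Fix $\rho_r,\rho_c>0$. With the means removed, the penalized log-likelihood of the transposable model is
$$
\begin{aligned}
\ell(\Sigma,\Delta)={}&\frac p2\log|\Sigma^{-1}|+\frac n2\log|\Delta^{-1}|-\frac12\operatorname{tr}(\Sigma^{-1}X\Delta^{-1}X^T)\\
&-\rho_r\|\Sigma^{-1}\|_F^2-\rho_c\|\Delta^{-1}\|_F^2 ,
\end{aligned}\tag{1}
$$
where $\Sigma$ and $\Delta$ range over the symmetric positive definite matrices of orders $n$ and $p$.

### 3.1. Reduction to diagonal covariances

Every pair $(\Sigma,\Delta)$ can be written as
$$
U^T\Sigma^{-1}U=R^TR,\qquad V^T\Delta^{-1}V=SS^T, \tag{2}
$$
where $R$ and $S$ are both **upper** triangular with positive diagonal entries. The first equation is the Cholesky factorization. The second is the Cholesky factorization with the coordinates taken in reverse order.

**Proposition 1.** *Given (2), let $\beta_i=R_{ii}^{-2}$ and $\theta_j=S_{jj}^{-2}$. Then*
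$$
\ell(\Sigma,\Delta)\le \ell\bigl(U\operatorname{diag}(\beta)U^T,\;V\operatorname{diag}(\theta)V^T\bigr),
$$
*with equality only if the two pairs of covariances coincide.*

*Proof.* Given in Section S.1. ∎

The opposite placement of the transposes in (2) is what makes the argument work. It turns the trace in (1) into $\|RDS\|_F^2$, and the diagonal of a product of upper triangular matrices depends only on their diagonals.

### 3.2. Covariance estimates

The diagonal problem that remains is strictly concave in $\log\beta$ and $\log\theta$. Solving it gives the theorem.

**Theorem 1** [Allen and Tibshirani (2010)]. *The function $\ell$ has exactly one global maximizer,*
$$
\Sigma^*=U\operatorname{diag}(\beta^*)U^T,\qquad \Delta^*=V\operatorname{diag}(\theta^*)V^T .
$$
*Here $\beta_i^*=2\sqrt{\rho_r/p}$ for $r<i\le n$ and $\theta_j^*=2\sqrt{\rho_c/n}$ for $r<j\le p$. For $1\le i\le r$,*
$$
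\beta_i^*=\sqrt{\frac{-c_2^{(i)}-\sqrt{(c_2^{(i)})^2-4c_1^{(i)}c_3^{(i)}}}{2c_1^{(i)}}},\qquad
\theta_i^*=\frac{d_i^2\beta_i^*}{p(\beta_i^*)^2-4\rho_r}, \tag{3}
$$
*where*
$$
c_1^{(i)}=-4\rho_cp^2,\qquad c_2^{(i)}=32\rho_r\rho_cp+d_i^4(n-p),\qquad c_3^{(i)}=4\rho_r(d_i^4-16\rho_r\rho_c).
$$

*Proof.* Given in Section S.2. ∎

No condition is placed on $n$, $p$ or $r$, and the singular values may be repeated. Since the maximizer is unique, it does not depend on the choice of SVD.

The original statement assigns the constant values to $i\ge r$, which is a misprint for $i>r$. For example, with $n=p=1$, $X=1$ and $\rho_r=\rho_c=1/4$, the constant values give $\ell(1,1)=-1$, whereas (3) gives $\ell(\sqrt2,\sqrt2)=-(1+\log2)/2>-1$.

### 3.3. Comparison with other approaches

Allen and Tibshirani (2010), as they outline in their Section 3.3.1, work from the gradient equations, which they reduce to pairs of quadratic equations in the eigenvalues. Equations (6) below are equivalent to theirs, and the closed form is due to them. A proof that starts from the matrix gradients must also exclude better points with other eigenvectors, either by classifying the stationary points and showing that the maximum is attained, or by a convexity argument. Proposition 1 excludes them directly.

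The simplest route we know through the later literature is geodesic convexity [Wiesel (2012b)], which Tang and Allen (2021) apply to a multiplicative version of the penalty. To obtain Theorem 1 in this way, one does the following:

1. Solve the scalar equations and check that the resulting matrices make the matrix gradients vanish.
2. Join this candidate to an arbitrary competitor by curves of the form $A_0^{1/2}(A_0^{-1/2}A_1A_0^{-1/2})^tA_0^{1/2}$.
3. Prove that along these curves the log-determinants are affine, the trace is convex and the penalty is strictly convex.

Our proof keeps the scalar equations and replaces the matrix analysis with the three entrywise bounds (5). The only convexity it needs is that of the real exponential function.

The ingredients have precedents. Dropping the off-diagonal entries of one triangular factor is a classical way to prove Hadamard's inequality and to derive the multivariate normal maximum likelihood estimate [Anderson (2003), Section 3.2]. Gerard and Hoff (2016) use triangular factors to parameterize unpenalized Kronecker likelihoods. The logarithmic change of variables is standard in geometric programming, and Wiesel (2012a) uses this kind of hidden convexity for diagonal covariances. What we add, and have not seen elsewhere, is the observation that the paired factorization (2) controls the trace and both penalties at once.

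## 4. Discussion

Triangular factors reduce the transposable $L_2$ problem to problems in one or two real variables. The reduction uses little about the penalty. The proof of Proposition 1 applies unchanged to any penalty that is a function of $\|\Sigma^{-1}\|_F$ and $\|\Delta^{-1}\|_F$ and is strictly increasing in each, whether or not it is geodesically convex. For such a penalty, any maximizer is diagonal in the singular vector bases. An example is the penalty $\lambda\|\Sigma^{-1}\|_F^2\|\Delta^{-1}\|_F^2$ of Tang and Allen (2021) for a single data matrix.

The argument does require that the data can be rotated to diagonal form without changing the penalty. It therefore does not cover entrywise $L_1$ penalties, or several data matrices without common singular vectors. Both cases lie outside Theorem 1, and for the second, geodesic convexity remains the appropriate tool.

## Supplementary Material: proofs

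### S.1. Proof of Proposition 1

Substitute $X=UDV^T$ and (2) into (1). The trace becomes $\operatorname{tr}(R^TRDSS^TD^T)=\|RDS\|_F^2$, so
$$
\ell(\Sigma,\Delta)=p\sum_{i=1}^n\log R_{ii}+n\sum_{j=1}^p\log S_{jj}-\frac12\|RDS\|_F^2-\rho_r\|R^TR\|_F^2-\rho_c\|SS^T\|_F^2 . \tag{4}
$$
Since $R_{ik}=0$ for $k<i$ and $S_{ki}=0$ for $k>i$, we have
$$
(RDS)_{ii}=\sum_{k\le r}R_{ik}d_kS_{ki}=R_{ii}d_iS_{ii}\qquad(i\le r).
$$
Keeping only diagonal entries in each of the three norms gives
$$
\begin{aligned}
\|RDS\|_F^2&\ge\sum_{i\le r}d_i^2R_{ii}^2S_{ii}^2,\\
\|R^TR\|_F^2&\ge\sum_i\Bigl(\sum_kR_{ki}^2\Bigr)^2\ge\sum_iR_{ii}^4,\\
\|SS^T\|_F^2&\ge\sum_j\Bigl(\sum_kS_{jk}^2\Bigr)^2\ge\sum_jS_{jj}^4 .
\end{aligned}\tag{5}
$$
The rightmost expressions are the values of the three squared norms when $R$ and $S$ are replaced by their diagonal parts. This replacement leaves the logarithms in (4) unchanged, and it turns $(\Sigma,\Delta)$ into $(U\operatorname{diag}(\beta)U^T,V\operatorname{diag}(\theta)V^T)$. This proves the inequality.

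If $R$ or $S$ has a nonzero off-diagonal entry, the last inequality in the second or third line of (5) is strict. As $\rho_r,\rho_c>0$, equality forces $R$ and $S$ to be diagonal, and then the two pairs coincide. ∎

### S.2. Proof of Theorem 1

By Proposition 1, it suffices to show that $(\beta^*,\theta^*)$ is the unique maximizer of $\ell(U\operatorname{diag}(\beta)U^T,V\operatorname{diag}(\theta)V^T)$ over positive vectors $\beta$ and $\theta$. With $\beta_i=e^{-s_i}$ and $\theta_j=e^{-t_j}$, twice this function is
$$
g(s,t)=\sum_{i=1}^n\bigl(ps_i-2\rho_re^{2s_i}\bigr)+\sum_{j=1}^p\bigl(nt_j-2\rho_ce^{2t_j}\bigr)-\sum_{i=1}^rd_i^2e^{s_i+t_i}.
$$
The first two sums together are strictly concave on $\mathbb R^{n+p}$, and the subtracted sum is convex. Hence $g$ is strictly concave, and a point where its partial derivatives vanish is its unique global maximizer. We now find such a point.

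For $i>r$ and $j>r$, the equations are $p=4\rho_r/\beta_i^2$ and $n=4\rho_c/\theta_j^2$, which give the stated constants. For $i\le r$, dropping the index, they are
$$
p=\frac{4\rho_r}{\beta^2}+\frac{d^2}{\beta\theta},\qquad n=\frac{4\rho_c}{\theta^2}+\frac{d^2}{\beta\theta}. \tag{6}
$$
Whenever $\beta>0$ and $\beta^2>4\rho_r/p$, the first equation is solved by the positive number $\theta=d^2\beta/(p\beta^2-4\rho_r)$. Substituting this into the second and multiplying by $d^4\beta^2$ turns it into $h(\beta^2)=0$, where
$$
h(z)=nd^4z-d^4(pz-4\rho_r)-4\rho_c(pz-4\rho_r)^2=c_1z^2+c_2z+c_3 .
$$
Now $c_1<0$ and $h(4\rho_r/p)=4nd^4\rho_r/p>0$. So $h$ has two real roots, and the larger one,
$$
z^*=\frac{-c_2-\sqrt{c_2^2-4c_1c_3}}{2c_1},
$$
exceeds $4\rho_r/p$. Taking $\beta=\sqrt{z^*}$ therefore gives a positive solution of (6), and this solution is (3). ∎
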